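# EXACT LIMITS FOR THE MINIMAX MEAN INTEGRATED SQUARED ERROR OVER LIPSCHITZ DENSITIES WITH RESTRICTED TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the densities on the line which are Lipschitz of order $\beta\le 1$ with a given constant, and whose tail probabilities are at most $(\tau/t)^q$. We determine their minimax mean integrated squared error, among all estimators, up to a factor $1+o(1)$. Only the smallest Lipschitz constant compatible with the tail bound is excluded. The limiting constant comes from a white noise problem if $q>1/(2\beta)$ and from a Poisson problem if $q<1/(2\beta)$; at the boundary a factor $\log n$ appears. The constants are given by variational formulas, not in closed form. One explicit estimator, which uses none of the parameters, attains them all. Estimators of δ-function type, recursive or not, lose a power of $n$ whenever $0<q<\infty$.

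Key phrases: Density estimation; exact minimax constants; Lipschitz classes; tail restrictions; adaptive estimation.

## 1. Introduction and a basic lemma

Let $X_1,X_2,\dots$ be independent with density $f$. The *mean integrated squared error* (MISE) of an estimator $f_n$ based on $n$ observations, and the minimax MISE of a class $\mathcal F$, are

$$J(f,f_n)=E\int (f_n-f)^2,\qquad R_n(\mathcal F)=\inf_{f_n}\sup_{f\in\mathcal F}J(f,f_n).$$

Cheng and Serfling (1979) observed that the usual smoothness conditions ask for more knowledge of $f$ than one is likely to have. They proposed to combine a weak smoothness condition with a restriction on the tails. In our notation their class $\mathcal F=\mathcal F(\beta,A,q,\tau)$ consists of the densities satisfying

$$|f(x)-f(x')|\le A|x-x'|^\beta,\qquad \int_{|x|>t}f\le(\tau/t)^q\quad(t>0).\tag{1.1}$$

Here $0<\beta\le1$ and $0\le q\le\infty$. The value $q=0$ means no tail restriction, and $q=\infty$ means support in $[-\tau,\tau]$. The members of $\mathcal F$ are uniformly bounded. *We assume throughout that $\mathcal F$ stays nonempty when $A$ is slightly decreased.*

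Cheng and Serfling gave an order bound for kernel estimators and their recursive versions. We find the exact asymptotic value of $R_n(\mathcal F)$, and show that it can be attained without knowing $\beta$, $A$, $q$ or $\tau$.

The estimator is as follows. For large $n$ put $k=\lceil(\log n)^{1/3}\rceil$, $m=\lceil n/\log n\rceil$ and $\nu=n-2m$. Let $N$ be an independent Poisson variable with mean $\nu$. Then $X_1,\dots,X_N$ form a Poisson process with intensity $\nu f$.

Cut the line into dyadic *bins* of width $2^{-j}$, where $0\le j\le\log_2n$. Group these into *blocks* of $d\le k$ consecutive bins, in any of the $d$ possible ways. If the process has counts $N_1,\dots,N_d$ in a block, the *pattern* of that block is

$$P=([N_1],[N_2-N_1],\dots,[N_d-N_1]),$$

where $[\,\cdot\,]$ rounds an integer toward zero, keeping its $k$ leading binary digits. A *block rule* is an estimator whose value on the $l$-th bin of every block is

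$$\sum_{i}a_{li}N_i+\psi_l(P),$$

with arbitrary constants $a_{li}$ and functions $\psi_l$. It is thus a linear smoother plus a nonlinear local correction.

The points $i/k$, $|i|\le k$, and $\pm2^{i/k}$, $0\le i\le k\lceil\log_2n\rceil$, cut the line into $O(k\log n)$ *cells*. Let $V$ consist of the square integrable functions in the linear span of all restrictions of block rules to cells. With $\{\varphi_r\}$ an orthonormal basis of $V$, define

$$f_n^*=\sum_r\Big(m^{-1}\sum_{i=n-m+1}^n\varphi_r(X_i)\Big)\varphi_r\tag{1.2}$$

if $N\le n-m$, and $f_n^*=0$ otherwise. Averaging over $N$ would remove the randomization without increasing the MISE.

**LEMMA 1.** *Uniformly over bounded densities $f$,*

$$J(f,f_n^*)\le\sum_{\text{cells }I}\ \inf_{\text{block rules }\hat f}E\int_I(\hat f-f)^2+\|f\|_\infty\, n^{-1+o(1)}.$$

PROOF. The event $N>n-m$ has probability $o(1/n)$, and on it the loss is at most $\|f\|_\infty$. Off this event there are at most $\{2^{k+1}(1+\log_2n)\}^k=n^{o(1)}$ possible patterns of each length, so $\dim V\le n^{o(1)}$. Given $N,X_1,\dots,X_N$, the risk of (1.2) is at most

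$$\operatorname{dist}^2(f,V)+\|f\|_\infty\dim V/m.$$

Any choice of one rule of finite risk for each cell gives, almost surely, an element of $V$. □

The projection step is the linear aggregation of Rigollet and Tsybakov (2007). The rule in Lemma 1 may depend on $f$, so we may treat the blocks of $f$ itself as a prior distribution. This is the compound decision idea of Robbins (1951), applied to local patterns by Weissman et al. (2005).

## 2. On exact limits for the MISE

Three groups of earlier results are relevant. Put

$$\gamma=\frac{2\beta}{2\beta+1},\qquad h_n=(An^{-\beta})^{1/(\beta+1)}.$$

The first group concerns rates. With bounded support the minimax rate is $n^{-\gamma}$. Juditsky and Lambert-Lacroix (2004) showed that without a tail restriction it slows to $h_n$, which they attained adaptively up to a logarithm. Goldenshluger and Lepski (2014) interpolated between such rates under a tail dominance condition, again up to logarithms. Patschkowski and Rohde (2016) studied the related change of behavior where $f$ is very small. We do not claim the exponents below as new.

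The second group gives exact constants for ellipsoids and Sobolev classes, where linear estimators are asymptotically minimax (Pinsker (1980), Efromovich and Pinsker (1982), Golubev (1992)). For Lipschitz densities on an interval, Korostelev and Nussbaum (1999) found the constant under sup-norm loss.

The third group concerns bodies of wavelet coefficients in white noise. Donoho and Johnstone (1998) evaluated their minimax risk, and Zhang (2005) attained it adaptively by empirical Bayes methods. Such bodies match function classes only up to equivalence of norms, and so do not give the constant for (1.1).

Our constants come from two auxiliary problems. Let $\mathcal H$ denote the functions with $|g(y)-g(z)|\le|y-z|^\beta$, and $\mathcal H^+$ the nonnegative ones. All priors below have finite support.

*The Poisson problem.* Let $G$ be a random member of $\mathcal H^+$ vanishing off $[0,T]$. Let $\mathcal P(G)$ be the Bayes risk, under integrated squared error, for estimating $G$ from a Poisson process with intensity $G$. Define

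$$\rho(\lambda)=\sup\Big\{\mathcal P(G)/T:\ T>0,\ E\int G\le\lambda T\Big\}.$$

Such functions remain in $\mathcal H^+$ when placed side by side, and the risks of independent ones add. Hence $\rho$ is concave. It is also nondecreasing, and positive for $\lambda>0$.

For $g\in\mathcal H^+$, the risk of the histogram on a bin $B$ of width $K$ is at most

$$K^{-1}\int_Bg+\min\Big(K^{2\beta+1},\,K^\beta\int_Bg\Big),\tag{2.1}$$

since $\int_B(g-\bar g)^2=\int_Bg(g-\bar g)$, where $\bar g$ is the average on $B$. Apply this to a long row of copies of $G$, with $K=1$ and with $K=\lambda^{1/(2\beta+1)}$. We get $\rho(\lambda)\le2\min(\lambda,\lambda^\gamma)$. In particular $\rho'(0)=\sup_\lambda\rho(\lambda)/\lambda\le2$.

*The white noise problem.* Let $\mathcal W_\mu(u)$ be the Bayes risk for estimating a random function $u$ on $[0,T]$ from $u\,dz+\sqrt\mu\,dW$, and write $\mathcal W=\mathcal W_1$. For $|a|\le1$, let $\sigma_T(a)$ be the supremum of $\mathcal W(u)/T$ over random $u\in\mathcal H$ with $\int_0^Tu=0$, subject when $\beta=1$ to

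$$E[u(T)-u(0)]=aT.$$

*When $\beta<1$ this slope condition is omitted, and the argument $a$ is to be ignored everywhere.*

The functions $\sigma_T$ are even and concave, because Bayes risk is concave in the prior. They are uniformly bounded: use a histogram if $T\ge1$ and the zero estimator otherwise. Now estimate $u$ separately on subintervals of length $T'$, using the observed average for its mean on each. By concavity,

$$\limsup_{T\to\infty}\sigma_T(a)\le\sigma_{T'}(a)+1/T'\qquad(|a|<1).$$

Thus $\sigma(a)=\lim_T\sigma_T(a)$ exists for $|a|<1$. Independent small bumps with random signs show that it is positive. We extend $\sigma$ to $[-1,1]$ by continuity.

The convergence is uniform on compact subsets of $(-1,1)$, and $\sigma_T$ is nonincreasing in $|a|$. Hence $\sigma_T\le\sigma+\epsilon+C_\epsilon/T$ on $[-1,1]$ for all $T,\epsilon>0$. Rescaling $z$ by $\mu^{1/(2\beta+1)}$ gives, for every $u$ allowed in $\sigma_T(a)$,

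$$\mathcal W_\mu(u)\le T\mu^\gamma(\sigma(a)+\epsilon)+C_\epsilon\mu.\tag{2.2}$$

Finally put $b=q\tau^q/2$ for $0<q<\infty$, and

$$Q(f)=A^{2-2\gamma}\int\sigma(f'/A)\,f^\gamma .$$

**THEOREM 1.** *Let $\mathcal F$ be any class (1.1) satisfying the standing assumption. Then the estimator (1.2) satisfies*

$$\sup_{f\in\mathcal F}J(f,f_n^*)\sim R_n(\mathcal F).$$

*Moreover,*

$$R_n(\mathcal F)\sim n^{-\gamma}\sup_{f\in\mathcal F}Q(f)\qquad\text{if } \tfrac1{2\beta}<q\le\infty,\tag{A}$$

$$R_n(\mathcal F)\sim\frac{2\beta\gamma}{\beta+1}\,\sigma(0)\,b^\gamma A^{2-2\gamma}\,n^{-\gamma}\log n\qquad\text{if } q=\tfrac1{2\beta},\tag{B}$$

$$R_n(\mathcal F)\sim2\,b^{1/(q+1)}\,h_n^{(2q+1)/(q+1)}\int_0^\infty\rho(z^{-q-1})\,dz\qquad\text{if } 0<q<\tfrac1{2\beta},\tag{C}$$

$$R_n(\mathcal F)\sim\rho'(0)\,h_n\qquad\text{if } q=0.\tag{D}$$

All four constants are positive and finite. For (A), finiteness follows from Hölder's inequality on the sets $2^j<|x|\le2^{j+1}$.

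In case (A) the estimator is efficient near every density, not only near the worst one.

**THEOREM 2.** *Let $q>1/(2\beta)$ and $f\in\mathcal F$, and put $\mathcal F_r=\{f_1\in\mathcal F:\|f_1-f\|_\infty\le r\}$. Then*

$$\lim_{r\to0}\liminf_{n\to\infty}n^\gamma R_n(\mathcal F_r)=\lim_{r\to0}\limsup_{n\to\infty}n^\gamma\sup_{f_1\in\mathcal F_r}J(f_1,f_n^*)=Q(f).$$

These theorems are proved in Sections 3 and 4. First we compare them with what δ-function estimators can do.

Call a density *interior* if it is infinitely differentiable, has compact support, and satisfies (1.1) with some $A'<A$ and $\tau'<\tau$. Every $f\in\mathcal F$ is a uniform limit of interior densities. To see this, mix $f$ with a little of a member having a smaller Lipschitz constant, and contract the scale slightly. Then pass to $(f-\eta)_+$, renormalize, and mollify. If $\beta=1$, each step moves $f'$ arbitrarily little in local $L_1$. By Fatou's lemma, the approximants $f_0$ can therefore be chosen with $\liminf Q(f_0)\ge Q(f)$.

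**THEOREM 3.** *Let $0<q<\infty$ and $\alpha=\beta(2q+1)/(q+1)$. Among estimators $n^{-1}\sum_i\delta_{ni}(x-X_i)$ with nonrandom $\delta_{ni}\in L_2$, the minimax MISE over $\mathcal F$ has exact order $n^{-\alpha/(1+\alpha)}$.*

PROOF. The upper bound is the argument of Cheng and Serfling. For $|z|\le1$,

$$\int[f(x-z)-f(x)]^2dx\le A|z|^\beta\inf_t\{2(t+1)A|z|^\beta+2(\tau/t)^q\}=O(|z|^\alpha).$$

So the uniform kernel with bandwidth $n^{-1/(1+\alpha)}$ attains the rate.

For the lower bound, let $\phi$ be the characteristic function of $f$, and $D$ the Fourier transform of $n^{-1}\sum_i\delta_{ni}$. As in Watson and Leadbetter (1963), and by Jensen's inequality,

$$2\pi J\ge\int\big\{|1-D|^2|\phi|^2+n^{-1}|D|^2(1-|\phi|^2)\big\}.$$

Let $f_0$ be interior, and let $\varphi$ be a Schwartz density whose transform has compact support. Put $\Omega=n^{1/(1+\alpha)}$, $L=\Omega^{\beta/(q+1)}$ and $p=cL^{-q}$. For small $c$ and large $n$, the functions

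$$(1-p)f_0(x)+pL^{-1}\varphi(x/L)(1+\cos\omega x),\qquad\Omega\le\omega\le4\Omega,$$

belong to $\mathcal F$. On $[2\Omega,3\Omega]$ they have $|\phi|^2\le1/2$, and there the average of $|\phi|^2$ over $\omega$ has order $p^2/(L\Omega)\asymp1/n$. Since $|1-D|^2+|D|^2\ge1/2$, the average MISE is at least a constant times $\Omega/n$. □

The exponent in Theorem 1 is $\min\{\gamma,\alpha/(1+\beta)\}$. It exceeds $\alpha/(1+\alpha)$, because $\beta<\alpha<2\beta$. (Formula (E) of Cheng and Serfling has a misprint: their own bounds give the exponent $\alpha/(1+\alpha)$.)

## 3. Upper bounds

Change units by putting

$$h=(A\nu^{-\beta})^{1/(\beta+1)},\qquad\ell=1/(\nu h),\qquad g(y)=f(\ell y)/h.\tag{3.1}$$

Then $g\in\mathcal H^+$ is the intensity of the rescaled process, and $\int g=\nu$. The *risk on $I$* of a rule is $E\int_I(\hat g-g)^2$; multiplication by $h^2\ell$ converts it to the original units. A risk $O(1/h)$ per cell therefore adds only $n^{-1+o(1)}$ to the MISE, and will be ignored. For large $n$, every bin width needed below is available to within a factor 2.

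The first lemma serves where counts are small.

**LEMMA 2.** *Given $\epsilon>0$, there is $C$ such that the following holds for all large $n$. For every bounded $g\in\mathcal H^+$ and bounded interval $I$, with $M=\int_Ig$, some block rule has risk on $I$ at most*

$$|I|\rho(M/|I|)+\epsilon M+C(1+\sup g).$$

*If $g$ is integrable, some block rule has risk on the whole line at most $(\rho'(0)+\epsilon)\int g$.*

PROOF. Take a small $\theta>0$, a small bin width $\Delta$, and lengths $K,L,T$, each a large multiple of the preceding length. Blocks have length $T$. The two end pieces of length $L$ are the *margins* of a block, and the rest is its *core*.

Among the $T/L$ shifts of the grid by multiples of $L$, choose one for which the margins of the blocks inside $I$ carry mass at most $2LM/T$. Call such a block *good* if $g\le\theta L^\beta$ on its margins, and *bad* otherwise. The margins of a bad block carry mass at least $c_\theta L^{1+\beta}$, where $c_\theta=(\theta/2)^{1+1/\beta}$. Hence the bad blocks have total length at most $2M/(c_\theta L^\beta)$.

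Identify a good block with $[0,T]$. Form $\tilde g$ by averaging $g$ over each bin and then taking a centered moving average of width $\Delta$. Thus $\tilde g(y)$ is the expected bin average at $y+\xi$, with $\xi$ uniform on $(-\Delta/2,\Delta/2)$. The expected distance between the centers of the bins containing $y+\xi$ and $z+\xi$ is $|y-z|$. So $\tilde g\in\mathcal H^+$ by Jensen's inequality. Also $|\tilde g-g|\le(2\Delta)^\beta$.

Let $\chi$ vanish outside $[L/3,T-L/3]$, equal 1 on $[2L/3,T-2L/3]$, and be linear in between. Since $\tilde g\le\theta L^\beta$ where $\chi$ varies,

$$G=\chi\tilde g/(1+3\theta)\in\mathcal H^+ .$$

A Poisson process with intensity $G$ can be simulated from the counts of the block. One places the points uniformly in their bins, moves them by independent copies of $\xi$, and retains each with probability $\chi/(1+3\theta)$.

Regard a uniformly chosen good block as a prior. By the simulation, the posterior mean of $\chi\tilde g$ given the counts has risk, summed over good blocks, at most

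$$(1+3\theta)^2|I|\rho(M/|I|).$$

Here we used that $t\rho(M/t)$ is nondecreasing in $t$ and in $M$.

Let $\hat g_0$ consist of the bin averages of this posterior mean. On the good cores $\int(\tilde g-g)^2\le4\Delta^\beta M$, and bin averaging adds at most $\Delta^\beta M$ to the risk. Since $\rho(\lambda)\le2\lambda$, for small $\theta$ and $\Delta$ the risk of $\hat g_0$ on the good cores is at most

$$|I|\rho(M/|I|)+\epsilon M/2.\tag{3.2}$$

We now make this estimator safe to use on all blocks. Let $\hat g_K$ be the histogram of width $K$. Say that a block *overflows* if some entry of its pattern has absolute value at least $2^k$. This has probability at most $2^{-k}$ times the mass of the block, and otherwise the pattern determines the counts. Our rule equals $\hat g_K$ on margins and on overflowing blocks. Elsewhere it equals $\hat g_0$ truncated to $[\hat g_K-K^\beta,\hat g_K+K^\beta]$. For large $n$ this is a block rule.

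Put $e=|\hat g_K-E\hat g_K|$. The true value $g$ lies within $e$ of the truncation interval. So the truncated estimator errs by at most $\max(e,|\hat g_0-g|)$, and the rule never errs by more than $e+2K^\beta$. Using (2.1) on the margins, the risk on the blocks inside $I$ is at most (3.2) plus

$$\frac{2M}K+8K^{2\beta}\Big(\frac{2M}{c_\theta L^\beta}+2^{-k}TM\Big)+\frac{4K^\beta LM}T.$$

This is at most $\epsilon M/2$ when $K$, $L$, $T$ and $n$ are taken large in that order. The two incomplete blocks contribute $O(1+\sup g)$.

For the last assertion, let $I$ increase to the line with $n$ fixed. There are finitely many grids, and the corrections to $\hat g_K$ are uniformly bounded tables on finitely many patterns. Pass to a convergent subsequence and apply Fatou's lemma to the risk on complete blocks. □

The next lemma serves where counts are large.

**LEMMA 3.** *Given $\epsilon>0$, there are $\lambda_0$ and $C$ such that the following holds for all large $n$. Let $\lambda_0\le\lambda\le n$, let $g\in\mathcal H^+$ be bounded, and let $I$ be a bounded interval. Some block rule has risk on $I$ at most*

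$$(\sigma(0)+\epsilon)\,\lambda^\gamma\int_I(1-\gamma+\gamma g/\lambda)+C(\lambda+\sup g).\tag{3.3}$$

*If $g\le\lambda$ on $I$, and $a$ is the slope of the chord of $g$ over $I$, some block rule has risk on $I$ at most*

$$(\sigma(a)+\epsilon)\,\lambda^\gamma|I|+C(\lambda+\sup g).\tag{3.4}$$

PROOF. Put $s=\lambda^{1/(2\beta+1)}$ and $\omega=s^{\beta+1}$. Use blocks of length $Ts$ with $d$ bins, choosing $T\in[T_0,2T_0]$ so that the bin width is available. On a block starting at $y_0$ write

$$g(y_0+sz)=\lambda\mu+s^\beta u(z),\qquad\int_0^Tu=0 .$$

Then $\mu\ge0$, $u\in\mathcal H$ and $|u|\le T^\beta$. With $\Delta=T/d$, the count $N_l$ has mean $\Delta(\omega^2\mu+\omega u_l)$, where $u_l$ is the $l$-th bin average of $u$.

From the pattern compute $\hat\mu=[N_1]/(\Delta\omega^2)$, and the vector $\hat Z$ obtained by centering $([N_l-N_1]/(\Delta\omega))_{l\le d}$. Our rule is the block count divided by $Ts$, plus $s^\beta\psi(\hat\mu,\hat Z)$. Here $\psi$ will be a step function of mean zero, bounded by $T^\beta$. By orthogonality the risk on the block is

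$$\lambda\{\mu+E\|\psi(\hat\mu,\hat Z)-u\|^2\}.\tag{3.5}$$

Always $\|\psi-u\|^2\le4T^{2\beta+1}$. This disposes of the two incomplete blocks. The same bound is at most $\epsilon T\mu$ when $\mu>\mu^*=4(2T_0)^{2\beta}/\epsilon$. It remains to treat the complete blocks with $\mu\le\mu^*$.

Let $Z=(u_l)+\sqrt\mu\,\zeta$ be the centered vector of bin averages in the white noise problem, $\zeta$ being its standardized noise. For small $\eta>0$ and $i\ge0$ put

$$e_i(\mu)=(1-|\mu/\eta-i|)_+,\qquad\mu_i=(i+1)\eta.$$

The $e_i$ sum to 1, and $\mu\le\mu_i\le\mu+2\eta$ wherever $e_i(\mu)>0$.

Let the $i$-th prior select the $u$ of one of the remaining blocks, with probability proportional to $e_i(\mu)$. Let $\psi_i$ be the posterior mean of $(u_l)$ given $Z$, under this prior and at noise level $\mu_i$. Take $\psi_i=0$ if no block has positive weight.

The Bayes risk of $\psi_i$ exceeds $\mathcal W_{\mu_i}(u)$ by $o(1)$ as $d\to\infty$, uniformly in the prior. Indeed, binning changes $u$ by at most $\sqrt T\Delta^\beta$ in $L_2$. It therefore changes the law of the observation by at most $\sqrt{T/\eta}\,\Delta^\beta$ in total variation, and $Z$ is sufficient for the binned function.

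Define

$$\psi(\mu,z)=\sum_ie_i(\mu)\,E\psi_i\big(z+(\mu_i-\mu)_+^{1/2}\zeta'\big),$$

where $\zeta'$ is an independent copy of $\zeta$. It raises the noise level to exactly $\mu_i$. By Jensen's inequality and (2.2), for large $d$,

$$\sum_{\text{blocks}}E\|\psi(\mu,Z)-u\|^2\le\sum_{\text{blocks}}\big\{T(\mu+2\eta)^\gamma(\sigma(0)+\epsilon)+C_\epsilon(\mu+2\eta)+\epsilon\big\}.$$

The derivative of $\psi_i$ is $\Delta/\mu_i$ times a bounded posterior covariance. Hence the functions $\psi$ arising from all $g$ and $I$ are equicontinuous. By the central limit theorem, replacing $(\mu,Z)$ by $(\hat\mu,\hat Z)$ changes each term by $o(1)$ as $\lambda,k\to\infty$. This is uniform, since $(\mu,(u_l),T)$ ranges over a compact set and rounding has relative error at most $2^{1-k}$.

Choose $\eta$ small, and then $T_0$, $d$, $\lambda_0$ and $n$ large. The sum of (3.5) over complete blocks is then at most

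$$\lambda T\sum_{\text{blocks}}\{\sigma(0)\mu^\gamma+C'\epsilon(1+\mu)\},$$

with $C'$ independent of $\epsilon$. Since $\mu^\gamma\le1-\gamma+\gamma\mu$ and $\lambda T=\lambda^\gamma Ts$, this gives (3.3) after renaming $\epsilon$.

For (3.4), every complete block has $\mu\le1$. Use a single prior, uniform on these blocks, and raise the noise level to 1. The mean slope of this prior is the chord slope over the complete blocks, namely $a+O(Ts/|I|)$. If $|I|/s$ exceeds a large constant, (2.2) and the uniform continuity of $\sigma$ give (3.4). Otherwise the whole risk is $O(\lambda+\sup g)$. □

PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 2. By Lemma 1 we may choose a rule for each cell, knowing $f$.

*Case (D).* This is the last assertion of Lemma 2, since $h^2\ell\nu=h\sim h_n$.

For $0<q<\infty$ put

$$w(y)=|y/Y|^{-q-1},\qquad\ell Y=(b/h)^{1/(q+1)}.$$

The tail restriction becomes $\int_{|y|>t}g\le\int_{|y|>t}w$, and

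$$h^2\ell Y=b^{1/(q+1)}h^{(2q+1)/(q+1)},\qquad h^{2-\gamma}=A^{2-2\gamma}\nu^{-\gamma}.\tag{3.6}$$

We use two consequences of the tail restriction. First, on each shell $2^j<|x|\le2^{j+1}$, $j\ge0$, take a histogram whose rescaled width has order $\max(1,w^{1/(2\beta+1)})$. On the unbounded cells $w<1$, so one width serves there. By (2.1), the risk on any union $S$ of shells is

$$O\Big(\int_S\min(w,w^\gamma)\Big).\tag{3.7}$$

On $|x|\le1$ a histogram has MISE $O(n^{-\gamma})$.

Second, let $p\ge0$ be a bounded nondecreasing function of $|y|$ on $S=\{t_0<|y|<t_1\}$. Writing $p$ as a mixture of indicators of sets $\{t<|y|<t_1\}$ gives

$$\int_Sp\,(g-w)\le\sup p\int_{|y|>t_1}w.\tag{3.8}$$

Below, bars denote averages over cells. On bounded cells outside $[-1,1]$ we have $\bar w/w\to1$ uniformly.

*Case (C).* Fix $\eta>0$, and choose $t_0\in[\eta Y,2\eta Y]$ with $\ell t_0$ a power of 2. By (3.7), histograms on $|y|\le t_0$ and on the unbounded cells have total risk $O(\eta^{1-\gamma(q+1)}Y)+o(Y)$. Here $\gamma(q+1)<1$.

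On the remaining set $S$ use Lemma 2. Let $p$ be the right derivative of $\rho$ at $\bar w$. Concavity and (3.8) give

$$\int_S\rho(\bar g)\le\int_S\rho(\bar w)+\int_Sp\,(g-w)\le2Y\int_0^\infty\rho(z^{-q-1})\,dz+o(Y).$$

The terms $\epsilon M$ add up to $O(\epsilon\eta^{-q}Y)$. Let $\epsilon$ and then $\eta$ tend to zero, and use (3.6).

*Case (B).* Now $w^\gamma=Y/|y|$. Let $S$ be the union of the cells outside $[-1,1]$ on which $w\ge\lambda_0$. Histograms on the other cells cost $O(Y)$. On each cell of $S$ use (3.3) with $\lambda=\bar w$. By (3.8) with $p=\bar w^{\gamma-1}$, the total risk is at most

$$(\sigma(0)+\epsilon)\int_S\bar w^\gamma+O(Y)=(\sigma(0)+\epsilon+o(1))\,2Y\log(\ell Y).$$

Since $\log(\ell Y)\sim\beta\gamma(\beta+1)^{-1}\log n$, (3.6) gives the bound.

*Case (A) and Theorem 2.* The class $\mathcal F$ is compact in the uniform norm. So it suffices to show, along any subsequence of sample sizes, that $f^{(n)}\to f$ in $\mathcal F$ implies

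$$\limsup n^\gamma J(f^{(n)},f_n^*)\le Q(f).$$

Let $R>\tau$ be a large power of 2. By (3.7), the set $|x|>R$ contributes $O(R^{1-\gamma(q+1)}n^{-\gamma})$ to the MISE. It contributes nothing if $q=\infty$.

Divide $[-R,R]$ into finitely many equal intervals $I$, and move their endpoints to the nearest cell boundaries. Apply (3.4) with $\lambda=(\sup_If+\epsilon)/h$. The upper limit of $n^\gamma$ times the resulting contribution is at most

$$A^{2-2\gamma}\sum_I(\sigma(a_I)+\epsilon)(\sup_If+\epsilon)^\gamma|I|,$$

where $Aa_I$ is the chord slope of $f$ over $I$. Let $\epsilon\to0$, refine the partition, and let $R\to\infty$. When $\beta=1$, the chord slopes converge almost everywhere to $f'$. The limit is $Q(f)$. □

## 4. Lower bounds

The functions defining $\rho$ can already be placed side by side. Those defining $\sigma$ cannot, since they may oscillate by $T^\beta$. We first show that their ends can be tied down at no asymptotic cost.

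We use the identity of Guo, Shamai and Verdú (2005). For a finitely valued $u$, the mutual information, in natural units, between $u$ and its observation at noise level $1/t$ has derivative $\frac12\mathcal W_{1/t}(u)$ in $t$.

**LEMMA 4.** *Let $|a|<1$ and $\epsilon>0$. There are $T$ and a finitely valued random function $v$, vanishing off $[0,T]$, such that $\mathcal W(v)\ge(\sigma(a)-\epsilon)T$ and:*

*(i) if $\beta<1$, then $v\in\mathcal H$ and $|v(z)|\le\frac12\min(z,T-z)^\beta$ on $[0,T]$;*

*(ii) if $\beta=1$, then $v$ is Lipschitz and $|a+v'|\le1$.*

PROOF. (i) Take $u\in\mathcal H$ with $\mathcal W(u)\ge\sigma T-o(T)$. Let $\kappa_L$ be the triangular density on $[-L,L]$. Let $\kappa$ be the average of $\kappa_L$ over the $r$ values $L=2^{r+1},\dots,2^{2r}$.

At distance at least $4^r$ from the ends of $[0,T]$, an increment of $u-\kappa_L*u$ over a distance $t$ is at most

$$t^\beta+2tL^{\beta-1}\quad(L\ge t),\qquad\qquad 2L^\beta\quad(L<t).$$

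Summing two geometric series shows that there $u-\kappa*u$ is Lipschitz of order $\beta$ with constant $1+O(1/r)$. It is also bounded by $4^r$.

Let $\chi$ vanish outside $[\sqrt T,T-\sqrt T]$, equal 1 on $[2\sqrt T,T-2\sqrt T]$, and be linear in between. Put

$$\Gamma u=\chi\,(u-\kappa*u).$$

For $T$ large relative to $r$, this function has Lipschitz constant $1+O(1/r)$ and satisfies the boundary inequality in (i).

The Fourier transform of $\kappa$ takes values in $[0,1]$, so $\Gamma$ is a contraction of $L_2$. The white noise observation of $\Gamma u$ can therefore be simulated from that of $u$, by applying $\Gamma$ and adding independent noise.

The remainder $u-\Gamma u=(1-\chi)u+\chi\,\kappa*u$ can be estimated with risk $O(\sqrt T+2^{-r}T)$. Use a unit histogram for the first term and the unbiased linear estimator for the second. Hence

$$\mathcal W(u)^{1/2}\le\mathcal W(\Gamma u)^{1/2}+O\big((\sqrt T+2^{-r}T)^{1/2}\big).$$

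Take $v=\theta\,\Gamma u$, with $\theta=1-O(1/r)$ chosen so that $v\in\mathcal H$. Then $\mathcal W(v)\ge\theta^2\mathcal W(\Gamma u)$. It remains to take $r$, and then $T$, large.

(ii) Fix $\theta\in(|a|,1)$. Take $u$ allowed in $\sigma_T(a/\theta)$, with $\mathcal W(u)\ge T\sigma(a/\theta)-o(T)$. By adding a linear function bounded by $T^{-4}$, make $u(0)$ and $u(T)$ multiples of $T^{-4}$. Slopes change by at most $2T^{-5}$. The Bayes risk changes by $o(1)$, since the laws change by $O(T^{-7/2})$ in total variation and the loss is $O(T^3)$.

The pair $S=(u(0),u(T))$ now has entropy $H(S)=O(\log T)$. Write $\mathcal W(\cdot\mid S)$ for the Bayes risk when $S$ is also observed. The identity quoted above gives

$$\int_0^1\{\mathcal W_{1/t}(u)-\mathcal W_{1/t}(u\mid S)\}\,dt\le2H(S).$$

The integrand is nonnegative, and both risks are nonincreasing in $t$. Restricting the integral to $[\theta^2,1]$ yields

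$$\mathcal W(\theta u\mid S)=\theta^2\,\mathcal W_{1/\theta^2}(u\mid S)\ge\theta^2\,\mathcal W(u)-\frac{2H(S)}{1-\theta^2}.$$

Join $r$ independent copies of $\theta u$ into a continuous function on $[0,rT]$ by adding constants. If its chord slope is within $(1-\theta)/2$ of $a$, let $v$ be this function minus its chord. Otherwise let $v=0$. For large $T$ we have $|a+v'|\le1$, and the first alternative has probability tending to 1 as $r\to\infty$.

The $r$ endpoint pairs determine which alternative holds. In the first, they also determine the difference between $v$ and the independent copies. Hence $\mathcal W(v)\ge r\,\mathcal W(\theta u\mid S)-o(r)$. Take $\theta$ near 1, then $T$ large, then $r$ large. □

We use Lemma 4 as follows. Suppose that a fixed intensity is at least $\lambda$ on an interval, and put $s=\lambda^{1/(2\beta+1)}$. To *perturb* it, pack the interval with blocks $[y_0,y_0+Ts]$, and add an independent copy of $s^\beta v((y-y_0)/s)$ on each. As $\lambda\to\infty$ the perturbation is $o(\lambda)$, and the Bayes risk per unit length of blocks is at least

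$$(\sigma(a)-\epsilon-o(1))\,\lambda^\gamma.\tag{4.1}$$

To prove (4.1), we may lower the fixed intensity to $\lambda$, because the excess only adds independent noise. In the variable $z=(y-y_0)/s$ the intensity is then $\omega^2+\omega v$, with $\omega=s^{\beta+1}$. The finitely many likelihood ratios against $v=0$ converge jointly in law to $\exp(\int v\,dW-\frac12\int v^2)$. They are uniformly integrable, since they and their limits have mean 1. So the Bayes risk of a block is $\lambda(\mathcal W(v)+o(1))$.

If $\beta<1$, or if $\beta=1$ and $a=0$, any sum of such perturbations on disjoint blocks belongs to $\mathcal H$, even when the scales differ.

The last lemma returns from Poisson processes to samples of size $n$.

**LEMMA 5.** *Let $\mathcal F_0\subset\mathcal F$, $0<\epsilon<1/2$ and $\nu=n/(1-2\epsilon)$. For each $n$ let $F\ge0$ be a finitely valued random function, with $\int F$ and $\int F^2$ bounded uniformly in $n$. Suppose that, with probability $1-O(1/n)$,*

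$$\Big|\int F-1\Big|\le\epsilon\qquad\text{and}\qquad F\Big/\int F\in\mathcal F_0 .$$

*Then the Bayes risk $B$ for estimating $F$ from a Poisson process with intensity $\nu F$ satisfies*

$$B^{1/2}\le(1+\epsilon)R_n(\mathcal F_0)^{1/2}+O(n^{-1/2}).$$

PROOF. Take a nearly minimax $f_n$, projected onto a fixed $L_2$ ball containing $\mathcal F$. With probability $1-O(1/n)$ the process has $N\ge n$ points. In that case apply $f_n$ to $n$ of them chosen at random, and multiply by $N/\nu$. Otherwise use zero. Given $F$ and $N$, the chosen points are independent with density $F/\int F$. Also $E(N/\nu-\int F)^2=O(1/n)$. The triangle inequality completes the proof. □

PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 2. Fix an interior $f_0$. Take $A'<A$ and $\tau'<\tau$ larger than its own constants, and then take $\epsilon$ small. Define $h,\ell,b,w,Y$ as before, using $A'$, $\tau'$ and the $\nu$ of Lemma 5.

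In each case we construct $F$ satisfying the two bounds (1.1) with room to spare, so that Lemma 5 applies. The Bayes risks of independent blocks add. At the end we let $\epsilon\to0$, $A'\to A$ and $\tau'\to\tau$.

*Case (A) and Theorem 2.* Take finitely many short disjoint compact intervals $I$ covering nearly all of $\{f_0>0\}$. Perturb the rescaled $f_0$ on each, with $\lambda=\min_If_0/h$. If $\beta=1$, take for $a$ a value of $f_0'/A'$ on $I$. The resulting $F$ is $(1+o(1))f_0$ uniformly, which settles the mass and the tails.

If $\beta=1$, then $|F'|\le A'+\max_I\operatorname{osc}_If_0'$, which is less than $A$ for short intervals. If $\beta<1$, the Lipschitz quotient of $F$ is at most $A'+\|f_0'\|_\infty\eta^{1-\beta}$ at distances below $\eta$. It is at most $A'+o(1)$ at larger distances. For small $\eta$ both bounds are less than $A$.

By (4.1) and (3.6), $\liminf n^\gamma B$ is at least a Riemann sum which can be made arbitrarily close to $Q(f_0)$. Now let $f_0$ approach a given $f\in\mathcal F$ as in Section 2. Lemma 5 gives $\liminf n^\gamma R_n(\mathcal F_r)\ge Q(f)$ for every $r>0$. This proves both assertions.

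*Case (B).* Add to $f_0$ the function $b|x|^{-q-1}\chi(x)$, where $\chi$ rises linearly from 0 to 1 as $|x|$ goes from $\frac12\log n$ to $\log n$. The added function has mass and Lipschitz constant $o(1)$.

Perturb on each cell $I$ inside $\log n\le|x|\le\ell Y/\log n$, with $a=0$ and $\lambda=\min_Iw$. These levels tend uniformly to infinity, and the blocks are negligibly short compared with the cells. The perturbations lie at a distance from the support of $f_0$ that tends to infinity. Hence $F$ has mass $1+o(1)$, Lipschitz constant at most $A'+o(1)$, and tails at most $(1+o(1))(\tau'/t)^q$.

By (4.1), the Bayes risk in rescaled units is at least

$$(\sigma(0)-\epsilon-o(1))\,2Y\log(\ell Y).$$

Now use (3.6).

*Case (C).* Fix $0<z_0<\dots<z_r$. For each $i$ choose $G_i$, on an interval of length $T_i$, nearly attaining $\rho(z_i^{-q-1})$. Pack the two intervals $z_{i-1}Y\le|y|\le z_iY$ with independent copies of $G_i$. Call the sum $G$, and put

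$$F(x)=f_0(x)+hG(x/\ell).$$

For large $n$ the summands are nonnegative with disjoint supports, so $F$ has Lipschitz constant at most $A'$. The added mass is $O(Y/\nu)=o(1)$.

The expected mass of $G$ on $|y|>t$ is at most $\int_{|y|>t}w+O(1)$. There are $O(Y)$ blocks, each of bounded mass, and $Y$ grows as a power of $n$. By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$,

$$\int_{|y|>t}G\le\int_{|y|>t}w+Y^{2/3}=(1+o(1))\int_{|y|>t}w\qquad\text{for all }t\le z_rY.$$

Since $f_0$ has compact support, the tails of $F$ are then at most $(1+o(1))(\tau'/t)^q$.

The Bayes risk divided by $Y$ can be made arbitrarily close to

$$2\sum_i(z_i-z_{i-1})\,\rho(z_i^{-q-1}).$$

Refine and extend the partition, and use (3.6).

*Case (D).* Choose $G$ with $\mathcal P(G)\ge(\rho'(0)-\epsilon)E\int G>0$. Place $\lfloor\nu/E\int G\rfloor$ independent copies side by side, and let $F$ be their sum in the original units. By Hoeffding's inequality, $|\int F-1|\le\epsilon$ except with exponentially small probability. The Bayes risk is at least $(\rho'(0)-\epsilon-o(1))h$. □

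Formulas (A)–(D) show where the error is incurred. In (A) it comes from the body of the density. In (B) it is spread evenly over a number of dyadic shells proportional to $\log n$. In (C) and (D) it comes from regions where $f$ has height of order $h_n$. There an optimal smoothing window holds a bounded expected number of observations, so the Poisson problem does not reduce to a Gaussian one.

When $\beta=1$, the slope of $f$ uses up part of the Lipschitz constant available to small perturbations. This is why $Q$ involves $f'$. The function $\sigma$ plays a role like that of the slope-dependent entropy in the variational principle of Cohn, Kenyon and Propp (2001).

We have not evaluated $\rho$ or $\sigma$ in closed form, and the estimator (1.2) does not need them. The results are asymptotic. We make no claim for moderate $n$, or for smoothness of order greater than 1.
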